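# Stationary Multi-Step Methods for Networked Optimization with an Unknown Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods for networked optimization are tuned to a spectral gap that individual nodes do not know. We determine how much speed a method with fixed coefficients must lose when the gap is known only within a factor $R$. The heavy-ball method loses at least a factor of order $R^{1/4}$. We construct a method that transmits $c$ numbers per node and round and loses a factor $O(cR^{1/(8c)})$. Its iterates are feasible, and its guarantee is global and holds for non-quadratic losses. We prove that the exponent $1/(8c)$ is optimal for every $c$, regardless of the amount of local memory. With $c\approx\ln R$ the loss is $O(\ln R)$, which is optimal even among linear methods with arbitrary time-varying coefficients. Nearly full acceleration is therefore possible without estimating the gap and without restarts.

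## I. Introduction

Resource allocation, averaging and price-based rate control can all be solved by letting neighboring nodes exchange marginal costs [1], [2]. The number of rounds per digit of accuracy is then of order $1/\underline\lambda$, where the gap $\underline\lambda$ combines the connectivity of the network with the curvature of the losses. Ghadimi, Shames and Johansson [1] showed that momentum lowers this number to order $1/\sqrt{\underline\lambda}$. Later work made such guarantees global and proved them optimal [3], [4].

All these methods use $\underline\lambda$ to set their coefficients. The robustness analysis in [1] identifies the resulting difficulty. A cautious designer underestimates the gap, and a sufficiently cautious one obtains a method slower than gradient descent. That analysis concerns one iteration, and leaves open whether a different iteration could avoid the loss.

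Three kinds of remedies have been studied. The first is to estimate the gap [6] or to adapt the momentum to observed progress [7]–[9]. This uses network-wide norms, inner products or function values. The second is to vary the coefficients according to a schedule, for example by trying a sequence of guesses [10]–[12]. Schedules can reduce the loss to a polylogarithmic factor, but their response to a change in the data depends on when the change occurs. The third is to keep the coefficients fixed and add memory, which is the natural choice for a protocol that runs indefinitely. Extra memory does not help when the spectral interval is known [13], and fixed coefficients preclude acceleration when no lower estimate of the gap exists [14]. Several momentum variables with different damping have been used to reduce sensitivity to tuning [15], [16]. To our knowledge, the limits of this third approach have not been determined.

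We determine them here. First, we construct a fixed-coefficient method whose loss is $O(cR^{1/(8c)})$ when the gap is uncertain by a factor $R$ and nodes transmit $c$ numbers per round. Second, we prove a lower bound with the same exponent. It shows that the exponent is set by the number of transmitted variables and cannot be lowered by storing more of them. Third, we show that with logarithmically many transmitted variables the method matches, up to a constant factor in rounds, the best possible schedule.

The construction borrows Nesterov's look-ahead step [17], the geometrically spaced damping of aggregated momentum [15], and spectral functions on the second-order cone [18]. Its chain of variables and its Lyapunov function are modeled on Hermite expansions and hypocoercivity estimates in kinetic theory [19]. The logarithmic lower bound applies a classical argument on fast decreasing polynomials [20]. The polynomial lower bound is a reduction to rational approximation of the square root, a problem that goes back to Zolotarev and Newman [21].

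Section II states the problem, and Section III defines the loss caused by misestimation. Sections IV and V present the primal and dual methods. Section VI contains the lower bounds, Section VII gives two applications, and Section VIII concludes. Proofs are in the appendix.

## II. Assumptions and problem formulation

As in [1], each node $v$ of a graph with $n$ nodes controls a scalar $x_v$, and the nodes solve the feasible problem
$$
\text{minimize }\ f(x)=\sum_v f_v(x_v)\qquad\text{subject to }\ Ax=b. \tag{1}
$$
Its optimizer is denoted by $x^\star$.

**Assumption 1.** Each $f_v$ is twice continuously differentiable, with $0<l_v\le f_v''\le u_v$.

**Assumption 2.** The weight matrix $W\ne0$ is symmetric and positive semidefinite, has range $\ker A$, and has $W_{vw}=0$ for distinct non-adjacent nodes. The largest eigenvalue of $W\operatorname{diag}(u_v)$ is at most $1$.

The last condition is a normalization that can often be enforced locally. For a budget constraint on a connected graph with degrees $d_v$, it holds for the Laplacian with edge weights $1/(2\max\{u_vd_v,u_wd_w\})$.

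The *gap* $\underline\lambda$ is the smallest nonzero eigenvalue of $W\operatorname{diag}(l_v)$. It depends on the whole network. The designer has only estimates $0<\lambda_-\le\lambda_+\le1$ that are believed to bracket it, and we put
$$
R=\lambda_+/\lambda_- .
$$

## III. Background on multi-step methods

The iteration studied in [1] is
$$
x(k+1)=x(k)-\alpha W\nabla f(x(k))+\beta\,(x(k)-x(k-1)), \tag{2}
$$
with $\alpha>0$ and $0\le\beta<1$. We start it with $x(-1)=x(0)$. Tuned to the true gap, it has convergence factor $(1-\sqrt{\underline\lambda})/(1+\sqrt{\underline\lambda})$ on quadratic problems. For other losses this tuning need not converge globally [22].

To compare methods we use the test losses $f_v(x_v)=x_v^2/2$. The optimizer is then the projection of a feasible starting point $x(0)$ onto $\ker W$.

A *linear method* outputs $P_k(W)x(0)$ after $k$ rounds on this problem. Here $P_k$ is a real polynomial of degree at most $k$, independent of $W$, and $P_k(0)\to1$. The convergence factor at an eigenvalue $\lambda$ is
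$$
q(\lambda)=\limsup_{k\to\infty}|P_k(\lambda)|^{1/k}.
$$
This definition covers all preset schedules of step-sizes, momenta and restarts.

Suppose now that each node has $M$ registers. In each round it transmits $c$ linear combinations of its registers and local gradients, receives their $W$-weighted sums, and performs a fixed linear update common to all nodes. Then
$$
P_k(\lambda)=e_{\rm out}^\top(T_0+\lambda T_1)^k e_{\rm in},\qquad T_0,T_1\in\mathbb R^{M\times M},\quad \operatorname{rank}T_1\le c. \tag{3}
$$
We call a linear method of the form (3) *stationary of width $c$*. Iteration (2), Nesterov's constant-momentum method and aggregated momentum all have width one.

The *slowdown* of a linear method is the least $S\in(0,\infty]$ such that
$$
q(\lambda)\le 1-\frac{\sqrt{\min\{\lambda,\lambda_+\}}}{S}\qquad\text{for all }\lambda\in[\lambda_-,1], \tag{4}
$$
with $S=\infty$ if no finite value works. Condition (4) says that the convergence factor is at most $1-\sqrt{\underline\lambda}/S$ whenever the gap lies in $[\lambda_-,\lambda_+]$. If the gap is known exactly, (2) achieves $S\le1$.

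**Proposition 1.** Every tuning of (2) has $S\ge R^{1/4}/\sqrt8$.

## IV. A multi-step weighted gradient method with graded damping

### A. The iteration

Fix an integer $c\ge1$. The state consists of *positions* $\xi_0,\dots,\xi_{c-1}\in\mathbb R^n$ and *momenta* $p_0,\dots,p_c\in\mathbb R^n$. Node $v$ stores the $v$th entry of each vector. The decision is $x=\xi_0$, and the other positions are auxiliary.

We extend the objective to all positions by
$$
F(\xi)=\sum_v\frac{f_v(\xi_{0v}+t_v)+f_v(\xi_{0v}-t_v)}2,\qquad t_v=\Big(\sum_{i\ge1}\xi_{iv}^2\Big)^{1/2}. \tag{5}
$$

**Lemma 1.** Both $F-\frac12\sum_{i,v}l_v\xi_{iv}^2$ and $\frac12\sum_{i,v}u_v\xi_{iv}^2-F$ are convex, and $F(\xi)\ge f(\xi_0)$. With $g_v^\pm=f_v'(\xi_{0v}\pm t_v)$, the gradient $g=\nabla F(\xi)$ has entries
$$
g_{0v}=\frac{g_v^++g_v^-}2,\qquad g_{iv}=h_v\xi_{iv}\quad(i\ge1),\qquad h_v=\frac{g_v^+-g_v^-}{2t_v}\ge l_v. \tag{6}
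$$
If $t_v=0$, then $g_{iv}=0$ for $i\ge1$, and we set $h_v=l_v$.

Each node thus obtains its part of $\nabla F$ from two evaluations of $f_v'$, whatever the value of $c$.

Put $\theta=R^{1/(8c)}$. The momenta have damping coefficients $\gamma_j$ and the positions have damping coefficients $\delta_i$, given by
$$
\gamma_0=\sqrt{\lambda_-}\,\theta,\quad \gamma_j=\sqrt{\lambda_-}\,\theta^{4j-1}\ \ (j\ge1),\qquad \delta_0=0,\quad \delta_i=\sqrt{\lambda_-}\,\theta^{4i+1}\ \ (i\ge1).
$$
Along the sequence $p_0,p_1,\xi_1,p_2,\dots,\xi_{c-1},p_c$, the damping grows by a factor $\theta^2$ at each step. It ends at $\gamma_c=\sqrt{\lambda_+}/\theta$.

To couple the variables, let
$$
\sigma_1=1,\quad \sigma_j=\sqrt{c+j}\ \ (j\ge2),\qquad a_0=a_1=4,\quad a_{i+1}=a_i\,\sigma_{2i-1}/\sigma_{2i}\ \ (1\le i<c).
$$
Define $c\times(c+1)$ matrices $J$ and $K$, acting on the register index, by
$$
(Jp)_0=\sum_{j=0}^c a_jp_j,\qquad (Jp)_i=\sigma_{2i-1}p_i+\sigma_{2i}p_{i+1}\ \ (1\le i<c),\qquad K=\frac{J}{11\sqrt c}.
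$$
One iteration maps $(\xi,p)$ to $(\xi^+,p^+)$ as follows:
$$
\begin{aligned}
y_i&=\frac{\xi_i+(Kp)_i}{1+\delta_i}, & g&=\nabla F(y),\\
p_j^+&=\frac{p_j-\sum_iK_{ij}Wg_i}{1+\gamma_j}, & \xi^+&=y+K(p^+-p).
\end{aligned} \tag{7}
$$
Only the products $Wg_0,\dots,Wg_{c-1}$ require communication, and they are computed in a single round.

Informally, a mode with eigenvalue $\lambda$ passes its energy along the chain of variables at a speed proportional to $\sqrt\lambda$. The energy is absorbed where the damping matches that speed, so no node needs to know which damping is appropriate.

### B. Convergence

A state is *admissible* if $A\xi_0=b$ and all its other vectors lie in $\ker A$. Its energy is
$$
E(\xi,p)=F(\xi)-f(x^\star)+\tfrac12\sum_jp_j^\top W^\dagger p_j .
$$
We write $E(k)$ for the energy after $k$ iterations. If all vectors other than $\xi_0$ start at zero, then $E(0)=f(x(0))-f(x^\star)$.

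**Theorem 1.** Let Assumptions 1 and 2 hold, and put
$$
s=\min\Big\{\frac{\underline\lambda}{\sqrt{\lambda_-}},\ \sqrt{\underline\lambda},\ \sqrt{\lambda_+}\Big\},\qquad \rho=\frac{s}{16500\,c\,R^{1/(8c)}} .
$$
From any admissible state, the iterates of (7) remain admissible and satisfy
$$
f(x(k))-f(x^\star)\le E(k)\le\tfrac53\,e^{-\rho k}E(0)\qquad\text{for all }k\ge0 .
$$

If the estimates bracket the gap, then $s=\sqrt{\underline\lambda}$. If they do not, convergence is still linear. The constant has not been optimized.

On the test problem, (7) is stationary of width $c$ with $2c+1$ registers. Applying Theorem 1 to a matrix $W$ whose only nonzero eigenvalue is $\lambda$ gives $q(\lambda)\le e^{-\rho/2}\le1-\rho/4$. This proves the following.

**Corollary 1.** The slowdown of (7) is $O(cR^{1/(8c)})$. For $R\ge4$ and $c=\lceil\ln R\rceil$, it is $O(\ln R)$.

## V. A multi-step dual method

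The same iteration applies to the dual of (1). Let $f_v^*$ be the conjugate of $f_v$, and let $\bar x$ be feasible. The dual problem is to minimize $\sum_v(f_v^*(z_v)-\bar x_vz_v)$ over the range of $A^\top$. It has the form (1), with curvature bounds $1/u_v$ and $1/l_v$.

Take $W=\nu A^\top A$, where $\nu>0$ satisfies $\nu A\operatorname{diag}(1/l_v)A^\top\preceq I$. Theorem 1 then bounds the dual suboptimality, with $\underline\lambda$ equal to the smallest nonzero eigenvalue of $\nu A\operatorname{diag}(1/u_v)A^\top$. Every register is $A^\top$ times a vector of prices, and $\bar x$ enters only through $A\bar x=b$. Each constraint therefore exchanges $c$ numbers per iteration, in each direction, with the variables it involves.

## VI. Limits of robustness

We begin with a bound that holds for any width and any schedule.

**Theorem 2.** If $R\ge4$, every linear method has $S\ge\frac17\ln R$.

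Together with Corollary 1, this shows that the best slowdown among all linear methods has order $\ln R$, and that a stationary method attains it. At fixed width, stationary methods must lose much more.

**Theorem 3.** There is an absolute constant $C$ such that, for $R\ge4$, every stationary method of width $c$ with $M$ registers satisfies both
$$
S\ge\frac{R^{1/(8c)}}{C\sqrt{cM}}\qquad\text{and}\qquad S\ge\frac1{Cc}\Big(\frac{R}{\ln^2R}\Big)^{1/(8c)} . \tag{8}
$$

For fixed $c$ and fixed $M\ge2c+1$, the optimal slowdown is therefore $\Theta(R^{1/(8c)})$. The second bound does not involve $M$, so no amount of memory changes the exponent. For example, two momenta driven by one weighted gradient improve the exponent of Proposition 1 from $1/4$ to $1/8$, and further momenta cannot improve it again. A polylogarithmic slowdown requires width $\Omega(\ln R/\ln\ln R)$.

## VII. Applications

### A. Averaging in a network of unknown size

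Take $f_v(x_v)=x_v^2/2$, $A=\mathbf 1^\top$, and the weights of Section II. Then $x^\star$ is the average of the initial values at every node. On every connected graph, $\underline\lambda\ge1/(71n^2)$ [5].

Suppose that the nodes know only a bound $U\ge n$. The fixed-coefficient protocol of [5] guarantees relative error $\varepsilon$ after $O(U\ln(1/\varepsilon))$ rounds. Choose instead $\lambda_-=1/(71U^2)$, $\lambda_+=1$ and $c=\lceil\ln R\rceil$ in (7). By Theorem 1, the number of rounds is
$$
O\big(\underline\lambda^{-1/2}\ln U\,\ln(1/\varepsilon)\big)\le O\big(n\ln U\,\ln(1/\varepsilon)\big),
$$
with $O(\ln U)$ numbers per message. The dependence on the estimate is now logarithmic, and the same protocol runs faster on well-connected graphs.

### B. Tracking a moving average

Suppose that the values to be averaged form a signal $w(k)$ with $\|w(k+1)-w(k)\|_2\le\Delta$. Start from $x(0)=w(0)$, and after each iteration let each node add its own increment to $x_v$.

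The error dynamics are linear, and $\sqrt{2E}$ is a norm of the error state. Each increment adds a vector of norm at most $\Delta$. Superposition and Theorem 1 give, with $\bar w(k)$ the current average,
$$
\limsup_{k\to\infty}\|x(k)-\bar w(k)\mathbf 1\|_2\le\sqrt{5/3}\,\Delta\sum_{j\ge0}e^{-\rho j/2}=O\Big(\frac{\Delta\ln U}{\sqrt{\underline\lambda}}\Big).
$$
This argument needs the decay bound to hold from every starting time, which stationarity provides.

## VIII. Conclusions

For stationary linear methods that transmit $c$ numbers per round, the cost of uncertainty in the gap has exponent exactly $1/(8c)$. An always feasible, globally convergent method attains this exponent. At logarithmic width it also attains the optimal order among all linear methods.

The lower bounds concern asymptotic convergence factors, and they do not cover rules that learn their coefficients from the data. The extension (5) uses the fact that each node controls a scalar. Our constants are large, so the results describe orders of growth and do not establish practical gains for moderate $R$.

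## Appendix

### A. Proof of Proposition 1

Assume $S<\infty$. For $\lambda>0$, the factor $q(\lambda)$ is the larger modulus of the roots $z_1,z_2$ of $z^2-(1+\beta-\alpha\lambda)z+\beta$. At $\lambda=1$ we obtain $\alpha=(1-z_1)(1-z_2)\le4$ and $\beta\le q(1)\le1-\sqrt{\lambda_+}/S$.

At $\lambda=\lambda_-$, the numbers $1-z_1$ and $1-z_2$ have sum at least $1-\beta$ and product at most $4\lambda_-$. One of them therefore has modulus at least $\sqrt{\lambda_+}/(2S)$. By (4), the other has modulus at least $\sqrt{\lambda_-}/S$. Hence $S^2\ge\sqrt R/8$. ∎

### B. Proof of Lemma 1

For convex $\phi$, the function $\phi(x+t)+\phi(x-t)$ is jointly convex and nondecreasing in $t\ge0$. Substituting a norm for $t$ preserves convexity, so the extension (5) maps convex losses to convex functions. The extension is linear in the loss, and it maps $x_v^2$ to $\sum_i\xi_{iv}^2$. Applying it to $f_v-l_vx_v^2/2$ and $u_vx_v^2/2-f_v$ proves the convexity claims.

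The bound $F(\xi)\ge f(\xi_0)$ is Jensen's inequality. Formula (6) follows by differentiation when $t_v>0$. At $t_v=0$ it follows because the $v$th term of $F$ equals $f_v(\xi_{0v})+O(t_v^2)$. ∎

### C. Proof of Theorem 1

Admissibility is preserved because $\delta_0=0$ and $W$ has range $\ker A$.

Translate $x^\star$ to the origin and subtract from each $f_v$ its tangent there. Since $W\nabla f(x^\star)=0$, this changes neither the iteration nor the energy. We may thus assume that $f_v(0)=f_v'(0)=0$ and that all registers lie in $\ker A$.

Equip $\ker A$ with the inner product $\langle x,x'\rangle=x^\top W^\dagger x'$, and sum over registers for tuples. All vector norms in this proof refer to this inner product. For $x\in\ker A$,
$$
\underline\lambda\|x\|^2\le\sum_vl_vx_v^2\le\sum_vu_vx_v^2\le\|x\|^2 .
$$
By Lemma 1, $F$ is $\underline\lambda$-strongly convex and $1$-smooth in this geometry, with minimum $F(0)=0$. Its gradient at $y$ is $G=(Wg_i)_i$, where $g=\nabla F(y)$, and $\langle x,G_i\rangle=x^\top g_i$.

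We have $a_j\le4/\sqrt{c+2}$ for $j\ge2$, and $\sigma_j^2\le3c$ for all entries of $J$. Therefore
$$
\sum_{j\ge1}a_j^2\le32,\qquad \|J\|^2\le48+12c\le60c,\qquad \|K\|^2\le\tfrac12 . \tag{9}
$$
Set
$$
\eta=\frac{s}{500\,\theta\sqrt c},\qquad r=\frac{\eta}{11\sqrt c}=\frac{s}{5500\,c\,\theta}=3\rho .
$$
For a $c\times(c+1)$ matrix $B$, define the following functions of $(y,p)$:
$$
\begin{aligned}
D&=\sum_i\delta_i\langle y_i,G_i\rangle+\sum_j\gamma_j\|p_j\|^2,\\
Q_B&=\langle Jp,Bp\rangle-\langle y,BJ^\top G\rangle,\\
H_B&=-\sum_{i,j}B_{ij}(\delta_i+\gamma_j)\langle y_i,p_j\rangle .
\end{aligned}
$$

**Lemma 2.** Suppose that $\eta\|B\|\le\sqrt{\underline\lambda}/4$ and that, for all $(y,p)$,
$$
rQ_B+\eta H_B\le D-rE . \tag{10}
$$
Then $E(k)\le\frac53e^{-rk/3}E(0)$.

*Proof.* Write $d=p^+-p$. By (7),
$$
\xi_i^+-\xi_i=(Kp^+)_i-\delta_iy_i,\qquad d_j=-(K^\top G)_j-\gamma_jp_j^+,\qquad \xi^+-y=Kd . \tag{11}
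$$
Smoothness and strong convexity at $y$, together with (9), give
$$
F(\xi^+)-F(\xi)\le\langle G,\xi^+-\xi\rangle+\tfrac14\|d\|^2-\tfrac12\underline\lambda\|\xi-y\|^2 .
$$
Add the identity $\frac12\|p^+\|^2-\frac12\|p\|^2=\langle p^+,d\rangle-\frac12\|d\|^2$. By (11), the terms containing $K$ cancel, and
$$
E(\xi^+,p^+)-E(\xi,p)\le-D(y,p^+)-\tfrac14\|d\|^2-\tfrac12\underline\lambda\|\xi-y\|^2 . \tag{12}
$$

Let $V=E+\eta\langle\xi,Bp\rangle$. Since $E\ge\sqrt{\underline\lambda}\,\|\xi\|\|p\|$, we have $\frac34E\le V\le\frac54E$. By (11), one iteration changes the added term by
$$
rQ_B(y,p^+)+\eta H_B(y,p^+)+\eta\langle\xi-y,Bd\rangle .
$$
The last summand is at most $\frac12\underline\lambda\|\xi-y\|^2+\frac1{32}\|d\|^2$. Combining this with (10) and (12) yields
$$
V^+-V\le-rE(y,p^+)-\tfrac18\|d\|^2 .
$$

Smoothness gives $\|G\|^2\le2F(y)$, and hence $F(\xi^+)\le2F(y)+\|Kd\|^2$. Thus $E(\xi^+,p^+)\le2E(y,p^+)+\frac12\|d\|^2$. Since $r\le1/2$,
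$$
V^+-V\le-\tfrac r2E(\xi^+,p^+)\le-\tfrac{2r}5V^+ .
$$
The claim follows from $1+2r/5\ge e^{r/3}$. ∎

It remains to find $B$. Put
$$
Z=\langle y,G\rangle\ge F(y),\qquad T=\sum_{i\ge1}\langle y_i,G_i\rangle=\sum_vh_vt_v^2,\qquad \Pi=\sum_{j\ge1}\|p_j\|^2 .
$$
By (6), $\langle y_i,G_i\rangle\ge\underline\lambda\|y_i\|^2$ for $i\ge1$. In particular, every term of $D$ is nonnegative. Strong convexity also gives $\underline\lambda\|y_0\|^2\le2E$.

*Case 1: $s<\theta\gamma_0$.* Let $(Bp)_0=p_0$, with all other rows zero. The norm condition of Lemma 2 holds. Since $\sum_ja_j^2\le49$,
$$
Q_B\le7\|p\|^2-4(Z-T)\le-2E+8(\|p\|^2+T)\le-2E+8D/\gamma_0 .
$$
Next, $s\gamma_0/\theta=s\sqrt{\lambda_-}\le\underline\lambda$, so
$$
\eta H_B\le\tfrac14\gamma_0\|p_0\|^2+\eta^2\gamma_0\|y_0\|^2\le\frac D4+\frac{22}{500}\,\frac{s\gamma_0}{\theta\underline\lambda}\,rE\le\frac D4+rE .
$$
In this case $r\le\gamma_0/5500$, and (10) follows.

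*Case 2: $s\ge\theta\gamma_0$.* Let $B=N+30N'$, where the only nonzero rows of $N$ and $N'$ are
$$
(Np)_0=2p_1-p_0,\qquad (N'p)_i=\sigma_{2i}p_{i+1}-\sigma_{2i-1}p_i\quad(1\le i<c).
$$
Then $\|B\|^2\le5+10800c\le104^2c$, so the norm condition holds. We bound $Q_{N'}$, $Q_N$ and $H_B$ in turn.

First, collecting the coefficient of each $\|p_j\|^2$ gives
$$
\langle Jp,N'p\rangle=\sum_{i=1}^{c-1}\big(\sigma_{2i}^2\|p_{i+1}\|^2-\sigma_{2i-1}^2\|p_i\|^2\big)\le-\Pi+3c\|p_c\|^2 .
$$
Row $0$ of $N'J^\top$ is zero. Column $0$ is also zero, by the recursion defining the $a_j$. The remaining block has diagonal entries $\sigma_{2i}^2-\sigma_{2i-1}^2\ge1$, and its off-diagonal part is skew-symmetric. For $i,j\ge1$, the quantity $\langle y_i,G_j\rangle=\sum_vh_vy_{iv}y_{jv}$ is symmetric in $i$ and $j$, so the off-diagonal part contributes nothing. Hence
$$
Q_{N'}\le-\Pi-T+3c\|p_c\|^2 . \tag{13}
$$

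Second, we claim that at every node
$$
|y_{0v}|\,h_vt_v\le y_{0v}g_{0v}+2h_vt_v^2 . \tag{14}
$$
Recall that $h_vt_v=(g_v^+-g_v^-)/2$ and that $f_v'$ has the sign of its argument. If $|y_{0v}|\ge t_v$, each of $g_v^\pm$ is zero or has the sign of $y_{0v}$. Then $y_{0v}g_{0v}\ge|y_{0v}|h_vt_v$. If $|y_{0v}|<t_v$, then $g_v^-\le0\le g_v^+$, so $|g_{0v}|\le h_vt_v$. The right side of (14) is then at least $h_vt_v^2$, which bounds the left side. This proves (14).

Since $|g_{1v}|\le h_vt_v$, summing (14) gives $|\langle y_0,G_1\rangle|\le Z+T$, where $G_1=0$ if $c=1$. Therefore
$$
\langle y,NJ^\top G\rangle=4\langle y_0,G_0\rangle+2\langle y_0,G_1\rangle\ge2Z-6T .
$$
By (9), $\|\sum_{j\ge1}a_jp_j\|\le6\sqrt\Pi$, so
$$
\langle Jp,Np\rangle\le-4\|p_0\|^2+14\|p_0\|\sqrt\Pi+12\Pi\le-\|p_0\|^2+29\Pi .
$$
Together with (13), these bounds give $Q_B\le-2E+90c\|p_c\|^2$. Since $s/\theta\le\gamma_c$,
$$
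rQ_B\le-2rE+D/50 . \tag{15}
$$

Third, consider $H_B$. A nonzero entry of $B$ in a row $i\ge1$ has $j\in\{i,i+1\}$ and $|B_{ij}|\le52\sqrt c$. For these indices $\delta_i/\gamma_j=\theta^{\pm2}$, so $\delta_i+\gamma_j\le2\theta\sqrt{\delta_i\gamma_j}$. The contribution of this entry to $\eta H_B$ is at most
$$
\tfrac14\sqrt{\underline\lambda\,\delta_i\gamma_j}\,\|y_i\|\|p_j\|\le\tfrac18\big(\underline\lambda\,\delta_i\|y_i\|^2+\gamma_j\|p_j\|^2\big).
$$
Each index occurs at most twice, so these rows contribute at most $D/4$. Row $0$ contributes at most
$$
\frac D4+5\eta^2\gamma_1\|y_0\|^2\le\frac D4+\frac{110}{500}\,\frac{s\gamma_1}{\theta\underline\lambda}\,rE\le\frac D4+rE,
$$
because $\gamma_1/\theta=\theta\gamma_0\le s$ and $s^2\le\underline\lambda$. Adding these bounds to (15) proves (10). Lemmas 1 and 2 now give the theorem. ∎

### D. Proof of Theorem 2

We use two classical inequalities for a polynomial $P$ of degree at most $d$. The Remez inequality [23] states that, for a set $X$ of positive measure in an interval $I$,
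$$
\max_I|P|\le(4|I|/|X|)^d\sup_X|P| . \tag{16}
$$
It holds for complex coefficients as well, by taking real parts of rotations of $P$.

The second inequality follows from subharmonicity outside $[a,1]$, where $0<a<1$ [24]:
$$
\ln|P(0)|\le d\ln\frac{1+\sqrt a}{1-\sqrt a}+\int_a^1\ln|P(\lambda)|\,\frac{\sqrt a\;d\lambda}{\pi\lambda\sqrt{(\lambda-a)(1-\lambda)}} . \tag{17}
$$
The coefficient of $d$ is the Green function at $0$ with pole at infinity, and the integral is against harmonic measure at $0$.

**Lemma 3.** Let $0<a\le1/4$. Let $P_k$ be polynomials of degree at most $mk$, and put $q=\limsup_k|P_k|^{1/k}$. If $q(0)\ge1$ and $q\le1$ on $[a,1]$, then
$$
\int_a^1\lambda^{-3/2}\ln\frac1{q(\lambda)}\,d\lambda\le7m .
$$

*Proof.* The sets $\{\lambda\in[a,1]:|P_k(\lambda)|\le2^k\text{ for all }k\ge k_0\}$ increase to $[a,1]$ as $k_0\to\infty$. By (16), the functions $k^{-1}\ln|P_k|$ are therefore uniformly bounded above on $[a,1]$.

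Apply (17) to $P_k$, divide by $k$, and use the reverse Fatou lemma. It follows that the integral of $\ln(1/q)\ge0$ against harmonic measure is at most
$$
m\ln\frac{1+\sqrt a}{1-\sqrt a}\le2m\sqrt a\,\ln3 .
$$
The density of that measure is at least $\sqrt a/(\pi\lambda^{3/2})$, and $2\pi\ln3<7$. ∎

For Theorem 2, assume $S<\infty$ and take $a=\lambda_-$ and $m=1$. By (4), $\ln(1/q)\ge\sqrt\lambda/S$ on $[\lambda_-,\lambda_+]$. Hence $(\ln R)/S\le7$. ∎

### E. Proof of Theorem 3

We show that a stationary method with small slowdown yields a rational approximation of $\lambda^{-1/2}$ of degree $c$. The next lemma limits such approximations.

**Lemma 4.** Let $\Psi$ be a ratio of two polynomials of degree at most $c$. Suppose that the denominator vanishes at $0$ but nowhere on $[a,a']$, where $a'\ge2a>0$. Suppose also that $\sqrt\lambda\,|\Psi(\lambda)|\le Y$ on $[a,a']$, and that every interval $[t,2t]\subset[a,a']$ contains a point where $\sqrt\lambda\,|\Psi(\lambda)|\ge Y'>0$. Then
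$$
(a'/a)^{1/(2c)}\le512\,c^2\,(Y/Y')^2 .
$$

*Proof.* The two polynomials have at most $2c-1$ nonzero roots in total. Hence some $[a_1,a_2]\subset[a,a']$ with $a_2/a_1\ge(a'/a)^{1/(2c)}$ contains none of their moduli in its interior. Since $Y\ge Y'$, we may assume $a_2/a_1>64c^2$.

Put $t_1=4ca_1$ and $t_2=a_2/(4c)$. For $\lambda\in[t_1,t_2]$ and each root $\zeta$, the factor $|\lambda-\zeta|$ equals $\max\{\lambda,|\zeta|\}$ up to relative error $1/(4c)$. Since $(1-1/(4c))^{2c}\ge1/2$, the function $\sqrt\lambda|\Psi|$ is within a factor $2$ of a constant times $\lambda^{j+1/2}$ on $[t_1,t_2]$, for some integer $j$.

If $j\ge0$, compare the lower bound on $[t_1,2t_1]$ with the upper bound at $t_2$. If $j<0$, compare the lower bound on $[t_2/2,t_2]$ with the upper bound at $t_1$. Since $|j+1/2|\ge1/2$, both comparisons give $Y/Y'\ge\frac14\sqrt{t_2/(2t_1)}$. The claim follows. ∎

Assume $S<\infty$.

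*Step 1: the characteristic roots.* Write
$$
\sum_{k\ge0}P_k(\lambda)z^{-k-1}=e_{\rm out}^\top(zI-T_0-\lambda T_1)^{-1}e_{\rm in}
$$
as a quotient of coprime polynomials in $\mathbb R[z,\lambda]$, with denominator $\chi$. This denominator divides $\det(zI-T_0-\lambda T_1)$. It can therefore be taken monic in $z$, with degree at most $M$ in $z$ and at most $c$ in $\lambda$. Its roots $z_j(\lambda)$ are $O(1+|\lambda|)$. Since $P_k(0)\to1$, we have $\chi(1,0)=0$.

Coprime polynomials in two variables have finitely many common zeros. Thus $q(\lambda)=\max_j|z_j(\lambda)|$ for all but finitely many $\lambda$. By (4) and continuity of the roots,
$$
|z_j(\lambda)|\le1-\sqrt{\min\{\lambda,\lambda_+\}}/S\qquad\text{for all }\lambda\in[\lambda_-,1]. \tag{18}
$$
On this interval define
$$
\Phi(\lambda)=\frac{\partial_z\chi(1,\lambda)}{\chi(1,\lambda)}=\sum_j\operatorname{Re}\frac1{1-z_j(\lambda)} .
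$$
Every summand is positive, and $\Phi$ is a rational function of the form required in Lemma 4.

*Step 2: a root near $1$ at every scale.* Fix $t\in[\lambda_-,\lambda_+/2]$. Let $m=\lceil t^{-1/2}\rceil$ and $\phi(z)=(1+z+\dots+z^m)/(m+1)$.

The sum $\sum_j\phi(z_j(\lambda))^k$ is symmetric in the roots, so it is a polynomial in $\lambda$. By the growth bound on the roots, its degree is at most $mk$. The upper limit of the $k$th roots of its modulus is $\varrho(\lambda)=\max_j|\phi(z_j(\lambda))|$. We have $\varrho(0)\ge1$, and $\varrho\le1$ on $[\lambda_-,1]$. Lemma 3 gives
$$
\int_t^{2t}\ln(1/\varrho)\,d\lambda\le7m(2t)^{3/2}\le40t .
$$
Hence the closed set $X_t=\{\lambda\in[t,2t]:\varrho(\lambda)\ge e^{-80}\}$ has measure at least $t/2$.

On the unit disc, $|\phi(z)|\le2\sqrt t/|1-z|$. For each $\lambda\in X_t$, some root $z_*$ therefore satisfies $|1-z_*|\le2e^{80}\sqrt t$. By (18), with the absolute constant $C_1=4e^{160}$,
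$$
\operatorname{Re}\frac1{1-z_*}\ge\frac{1-|z_*|}{|1-z_*|^2}\ge\frac1{C_1S\sqrt\lambda}. \tag{19}
$$

*Step 3: bounded memory.* By (18), $\sqrt\lambda\,\Phi\le MS$ on $[\lambda_-,\lambda_+]$. By (19), Lemma 4 applies with $Y/Y'=C_1MS^2$. It gives $R^{1/(2c)}\le512\,C_1^2c^2M^2S^4$, which is the first bound in (8).

*Step 4: an upper bound independent of memory.* Let $\lambda_-\le\lambda\le\lambda'\le\lambda_+$. By (18), the function
$$
L(z)=\int_\lambda^{\lambda'}\frac{\partial_\omega\chi(z,\omega)}{\chi(z,\omega)}\,d\omega
$$
is an analytic logarithm of $\chi(z,\lambda')/\chi(z,\lambda)$ on the disc $|z-1|<\sqrt\lambda/S$.

For fixed $z$, the polynomial $\chi(z,\cdot)$ has at most $c$ linear factors. The argument of each changes by less than $\pi$ along $[\lambda,\lambda']$, so $|\operatorname{Im}L|<c\pi$. The Schwarz lemma for a strip then gives
$$
|L'(z)|\le\frac{4c}{\sqrt\lambda/S-|z-1|}. \tag{20}
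$$
Put $\mu=\lambda_+/2$. Taking $z=1$ and $\lambda'=\mu$, we obtain
$$
|\Phi(\lambda)-\Phi(\mu)|\le4cS/\sqrt\lambda\qquad(\lambda_-\le\lambda\le\mu). \tag{21}
$$

*Step 5: a lower bound for the same difference.* Put $\tau=\sqrt\mu/(2S)$ and $\Omega(z,\lambda)=\chi(z,\lambda)/\chi(z,\mu)$. This function is analytic in $|z-1|<2\tau$ and has degree at most $c$ in $\lambda$. Let $\Omega_0$ be the maximum of $|\Omega(1,\cdot)|$ on $[0,2\mu]$.

For $|z-1|\le\tau$, integrating (20) shows that $|\Omega(z,\cdot)|\le e^{4c}\Omega_0$ on $[\mu,2\mu]$. By (16), $|\Omega(z,\cdot)|\le(8e^4)^c\Omega_0$ on $[0,2\mu]$. Also by (16), each $X_t$ contains a point $\lambda$ with $|\Omega(1,\lambda)|\ge(8R)^{-c}\Omega_0$. For this $\lambda$, since $R\ge4$,
$$
\max_{|z-1|\le\tau}|\Omega(z,\lambda)|\le e^\Lambda|\Omega(1,\lambda)|,\qquad \Lambda=7c\ln R .
$$

We now use Landau's argument for logarithmic derivatives. Divide $\Omega(\cdot,\lambda)$ by the factors $z-z_j$ for which $|z_j-1|\le\tau/2$, and call the quotient $\psi$. On the circle $|z-1|=\tau$, each such factor has modulus at least $|1-z_j|$. By the maximum principle, $|\psi|\le e^\Lambda|\psi(1)|$ on the disc $|z-1|\le\tau$.

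The function $\psi$ has no zero in $|z-1|\le\tau/2$. Carathéodory's inequality for $\ln(\psi/\psi(1))$ thus gives $|\psi'(1)/\psi(1)|\le4\Lambda/\tau$. Consequently,
$$
\Phi(\lambda)-\Phi(\mu)\ge\sum_{|z_j-1|\le\tau/2}\operatorname{Re}\frac1{1-z_j}-\frac{4\Lambda}\tau .
$$
The root $z_*$ in (19) either occurs in this sum or satisfies $\operatorname{Re}(1-z_*)^{-1}\le2/\tau$. In both cases, the function $\Psi=\Phi-\Phi(\mu)+6\Lambda/\tau$ satisfies $\sqrt\lambda\,\Psi(\lambda)\ge1/(C_1S)$ at the chosen point of $[t,2t]$.

*Step 6: conclusion.* Let $a'=\mu/\ln^2R$. If $a'<2\lambda_-$, then $R/\ln^2R<4$, and the second bound in (8) follows from Theorem 2.

Otherwise, (21) gives $\sqrt\lambda\,|\Psi|\le4cS+84cS$ on $[\lambda_-,a']$. Adding a constant to $\Phi$ preserves its denominator and the degree bounds, so Lemma 4 applies with $Y/Y'=88C_1cS^2$. It yields
$$
\Big(\frac R{2\ln^2R}\Big)^{1/(2c)}\le512\,(88C_1)^2c^4S^4 .
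$$
Taking fourth roots proves the second bound in (8). ∎

## References

[1] E. Ghadimi, I. Shames and M. Johansson, "Accelerated gradient methods for networked optimization," arXiv:1211.2132, 2012.

[2] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, 2006.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[4] D. Kovalev, A. Salim and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[5] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, 2017.

[6] B. Oreshkin, M. Coates and M. Rabbat, "Optimization and analysis of distributed averaging with short node memory," *IEEE Trans. Signal Process.*, 2010.

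[7] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

[8] M. Barré, A. Taylor and A. d'Aspremont, "Complexity guarantees for Polyak steps with momentum," *COLT*, 2020.

[9] J. V. Cavalcanti, L. Lessard and A. C. Wilson, "Adaptive acceleration without strong convexity priors or restarts," arXiv:2506.13033, 2025.

[10] C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inf. Theory*, 2006.

[11] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, 2020.

[12] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, 2020.

[13] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," *IEEE Trans. Autom. Control*, 2016.

[14] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

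[15] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: Stability through passive damping," *ICLR*, 2019.

[16] M. Ceriotti, G. Bussi and M. Parrinello, "Colored-noise thermostats à la carte," *J. Chem. Theory Comput.*, 2010.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] M. Fukushima, Z.-Q. Luo and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM J. Optim.*, 2002.

[19] F. Achleitner, A. Arnold and E. Carlen, "On linear hypocoercive BGK models," in *From Particle Systems to Partial Differential Equations III*, Springer, 2016.

[20] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, 1990.

[21] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[22] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

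[23] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[24] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
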